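# Convection-Diffusion Networks in High Dimension: A Sharp $d^{1/6}$ Law for Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much robustness the convection-diffusion model of neural networks guarantees in dimension $d$. The axioms of this model allow the diffusion coefficient to be Lipschitz in space and time. For such coefficients, under uniform ellipticity, classical gradient estimates certify a radius of order $d^{-1/2}$. We prove that for isotropic diffusion the optimal radius has order $d^{-1/6}$. We also find its sharp dependence on the confidence, the convection speed and the rate of change in time. The radius falls to $d^{-1/4}$ without spatial regularity, and to $d^{-1/2}$ without temporal regularity or without isotropy. Explicit examples attain all these exponents.

## 1 Introduction

Residual networks and their noisy variants can be described by partial differential equations. Wang, Bao and Shi [1] regard a network as the image $u(\cdot,t)=\mathcal T_tf$ of a base classifier $f$. From six axioms on $\mathcal T_t$ they derive the equation

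$$
\partial_tu=v(x,t)\cdot\nabla u+\sum_{i,j}\sigma_{ij}(x,t)\,\partial_{ij}u,\qquad u(\cdot,0)=f, \tag{1}
$$

on $\mathbb R^d$, with Lipschitz coefficients. They point out that $d$ is large for networks, unlike in scale-space theory. They also suggest that their spatial regularity axiom helps against adversarial examples.

The simplest instance of (1) is randomized smoothing, where $v=0$ and $\sigma$ is a constant multiple of the identity. Let $\Phi$ be the standard normal distribution function. In this case $\Phi^{-1}(\mathcal T_1f)$ has a dimension-free Lipschitz constant for every $f$ with values in $[0,1]$. This gives the certified radius of Cohen, Rosenfeld and Kolter [3]; see also [4, 5]. The axioms, however, allow the noise level to vary. This raises the question: *What radius does the convection-diffusion equation certify in high dimension, and which assumptions are responsible for it?*

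Earlier work points to $d^{-1/2}$. Súkeník, Kuvshinov and Günnemann [6] consider one Gaussian step whose variance depends on the input. They show that certification at fixed confidence requires the variances at the two inputs to have ratio $1+O(d^{-1/2})$. For (1), Bernstein's method, derivative formulas [7] and coupling [8] measure the variation of the diffusion in Hilbert–Schmidt norm. This costs a factor $d^{1/2}$ even when $\sigma=aI$. Curvature methods [5] lose as much, because the Bakry–Émery curvature of $a\Delta$ contains a term of order $-d|\nabla a|^2$. The certificate in the companion paper [2, Theorem 3.1] covers constant diffusion only.

We show that for isotropic diffusion the answer is $d^{-1/6}$. The main step is a bound $|\partial_tu|\le C\sqrt d$ that uses no spatial regularity. It controls a time derivative by entropy production, an idea taken from thermodynamic uncertainty relations [9, 10]. The entropy is estimated together with a moment, in the manner of Nash [11]. We then insert this bound into the maximum principle arguments of Hamilton [12] and Li–Yau [13]. To our knowledge, both the resulting estimate and the matching examples are new.

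## 2 Theoretical Results

Throughout, $v$ and the symmetric matrix $\sigma$ are bounded and Lipschitz on $\mathbb R^d\times[0,1]$. A base classifier is any Borel function $f:\mathbb R^d\to[0,1]$. The network is $\mathcal T_1f(x)=\mathbb E f(X_1)$, where

$$
dX_s=v(X_s,1-s)\,ds+\sqrt{2\sigma(X_s,1-s)}\,dW_s,\qquad X_0=x.
$$

This is the Feynman–Kac solution of (1) at time 1. We write $|\cdot|$ for the Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants, which in particular do not depend on $d$. Fix parameters $M,V\in[1,d]$.

### 2.1 Model-type assumptions

**[Ellipticity]** $\frac12I\preceq\sigma\preceq2I$.

The base classifier is arbitrary, so some noise is needed to certify anything.

**[Bounded Convection]** $|v|\le V$.

This limits the size of the residual blocks.

**[Isotropy]** $\sigma=aI$ for a scalar function $a(x,t)$.

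The noise level may depend on the feature and on the depth, but it is the same in every direction.

### 2.2 PDE-type assumptions

The two regularity axioms of [1] make the coefficients Lipschitz in space and in time. We keep their names and specify the constants.

**[Spatial Regularity]** $\|\sigma(x,t)-\sigma(y,t)\|\le|x-y|$ and $|v(x,t)-v(y,t)|\le V|x-y|$.

**[Temporal Regularity]** $\|\sigma(x,t)-\sigma(x,s)\|\le M|t-s|$ and $|v(x,t)-v(x,s)|\le MV|t-s|$.

Under these five assumptions, robustness is governed by

$$
\Gamma=d^{1/6}M^{1/3}+V^{1/2}.
$$

**Theorem 1.** *Under the five assumptions, every base classifier $f$ satisfies*

$$
\mathcal T_1f(y)\ge\Phi\Big(\Phi^{-1}\big(\mathcal T_1f(x)\big)-C\Gamma|x-y|\Big)\qquad\text{for all }x,y\in\mathbb R^d. \tag{2}
$$

For several classes, apply (2) to each score and to its complement. If the two largest scores at $x$ are $p_A>p_B$, the prediction is constant on the open ball around $x$ of radius

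$$
R=\frac{\Phi^{-1}(p_A)-\Phi^{-1}(p_B)}{2C\Gamma}.
$$

This radius is optimal up to an absolute factor.

**Theorem 2.** *For each $p\in[3/4,1)$ there is $d_0(p)$ with the following property. For all $d\ge d_0(p)$ and $M,V\in[1,d]$, there are smooth coefficients satisfying the five assumptions, with $v$ constant, a base classifier $f$ and points $x_\pm$ such that*

$$
\mathcal T_1f(x_+)\ge p,\qquad \mathcal T_1f(x_-)\le1-p,\qquad |x_+-x_-|\le C\,\frac{\Phi^{-1}(p)}{\Gamma}.
$$

Finally, we measure what each assumption contributes. Removing a regularity assumption means that its Lipschitz constants are finite but unrestricted.

**Theorem 3.** *Let $M=V=1$ and let $d$ be large. Up to absolute factors, the supremum of $\operatorname{Lip}(\mathcal T_1f)$ over base classifiers and admissible coefficients is as follows.*

| Assumption removed | Worst Lipschitz constant |
|---|---|
| None | $d^{1/6}$ |
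| [Spatial Regularity] | $d^{1/4}$ |
| [Temporal Regularity] | $d^{1/2}$ |
| [Isotropy] | $d^{1/2}$ |

*The last rate is attained with $v=0$ and a diagonal, time-independent $\sigma$.*

The three proofs are in the Supplementary Information.

## 3 A Worst-Case Network

The exponent $1/6$ already occurs without convection or time dependence. Write $x=(y,z)\in\mathbb R^m\times\mathbb R^n$ with $m+n=d$. Fix $\Psi\in C_c^\infty((0,1))$ with $\Psi(q)=q-\frac12$ on $[\frac14,\frac34]$. For $0<r\le1$ and a small absolute constant $\varepsilon>0$, put

$$
\psi(y)=\frac{\varepsilon r^2}{m}\Psi(q),\qquad q=\frac{|y|^2}{r^2}. \tag{3}
$$

Then $\Delta\psi=\varepsilon\big(2\Psi'(q)+4q\Psi''(q)/m\big)$, and

$$
|\Delta\psi|\le C\varepsilon,\qquad|\nabla\Delta\psi|\le\frac{C\varepsilon}r,\qquad|\nabla\psi|\le\frac{Cr}m\mathbf 1_{\{|y|\le r\}}. \tag{4}
$$

For large $d$, take $r=1$, $m=\lfloor d^{1/3}\rfloor$, $v=0$ and

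$$
a=\frac1{1+\Delta\psi},\qquad\Theta=\frac{|z|^2}{2n}+\psi(y),\qquad f=\mathbf 1_{\{\Theta>1\}}.
$$

All five assumptions hold. Each derivative of $a$ is even bounded in operator norm uniformly in $d$.

Since $a\Delta\Theta=1$, the process $\Theta(X_s)-s$ is a martingale. Start it at $z=0$. Then $\mathbb E|z_s|^2\le4n$, and by Lemma 2 below the expected time spent in $\{|y|\le1\}$ is at most $8/m$. Hence

$$
\operatorname{Var}\Theta(X_1)=2\,\mathbb E\int_0^1a|\nabla\Theta|^2\,ds\le C\big(n^{-1}+m^{-3}\big)\le C/d.
$$

For fixed $K$, there are points $y_\pm$ with $\psi(y_\pm)=\pm K/\sqrt d$ at distance at most $CKm/\sqrt d\le CKd^{-1/6}$. By Chebyshev's inequality, the network assigns $(y_+,0)$ and $(y_-,0)$ to opposite classes, each with confidence at least $1-C/K^2$.

## 4 Discussion

### 4.1 Examples

**Gaussian noise injection.** The continuous-depth limit of a ResNet with feature-dependent Gaussian noise is isotropic. For $M=1$, convection does not affect the order of the radius until $V$ reaches $d^{1/3}$. Beyond that point even a constant velocity can reduce it.

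**Split schemes.** The model behind COIN [1] runs convection first and diffusion afterwards. The whole first stage can be absorbed into $f$. An admissible diffusion stage $a(x)\Delta$ therefore certifies a radius of order $d^{-1/6}$ on top of any ResNet.

**Dropout.** Dropout leads to diagonal diffusion [1]. Theorem 3 shows that diagonality alone gives no improvement over $d^{-1/2}$. Our example does not have the relation between $\sigma$ and $v$ that is specific to dropout.

### 4.2 The role of the assumptions

The following heuristic explains the exponent. Diffusion hides a displacement $h$ within time $\tau$ at statistical cost $h/\sqrt\tau$. During this time, the accumulated noise levels of the two trajectories separate by about $h\tau$. A classifier that sees $d$ coordinates can measure the accumulated level to precision $d^{-1/2}$. The total cost $h(\tau^{-1/2}+\tau\sqrt d)$ is least for $\tau$ of order $d^{-1/3}$, where it has order $hd^{1/6}$.

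Theorem 3 confirms that spatial regularity helps robustness, as suggested in [1]. It also shows that temporal regularity helps more.

### 4.3 Limitations

The results are worst-case statements about the continuous equation. They do not cover its graph or time discretizations. The absolute constants have not been optimized, and no numerical certificate is claimed.

## 5 Conclusion

Letting isotropic diffusion vary in a Lipschitz way costs a factor of order $d^{1/6}$ in the worst-case certified radius. The improvement over the classical factor $d^{1/2}$ requires both isotropy and temporal regularity. It remains open how many discrete layers are needed to inherit it.

---

# Supplementary Information

## A Proof of Theorem 1

The proof has two steps. We first bound the time derivative of $u$, and then deduce the gradient bound.

We may assume that the coefficients and $f$ belong to $C_b^\infty$, and that $f$ takes values in a compact subset of $(0,1)$. Indeed, extend the coefficients constantly in time and mollify them. This preserves each assumption, and $X_1$ converges in $L^2$ by the stability of SDEs with Lipschitz coefficients. A Borel $f$ can then be approximated in $L^1$ of the sum of the laws of $X_1$ started at $x$ and at $y$. Inequality (2) passes to both limits, as does any Lipschitz bound.

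After this reduction, $u$ and $\log u$ belong to $C_b^\infty$. We write $c=1/a$ and $b=v/a$.

### A.1 Estimate of the time derivative

We use the Euclidean form of the logarithmic Sobolev inequality [14]. For a probability density $w$ on $\mathbb R^d$ and any $\tau>0$, it states that

$$
\int w\log w\le\tau\int\frac{|\nabla w|^2}w-\frac d2\log(4\pi e^2\tau). \tag{5}
$$

**Lemma 1.** *Let $a,v,u\in C_b^\infty(\mathbb R^d\times[0,1])$ satisfy $u_t=a\Delta u+v\cdot\nabla u$ and*

$$
\tfrac12\le a\le2,\qquad|a_t|\le1,\qquad|v|,|v_t|\le U,\qquad0<\inf u\le u\le1.
$$

*Put $k=1-\log u$. Then at $t=1$,*

$$
|\partial_t\log u|\le C\sqrt{k(d+U^2+k)}.
$$

*Proof.* By translation, it suffices to treat $x=0$. Regard all functions as functions of $s=1-t$. Then

$$
|c_s|\le2c\le4,\qquad|b|\le2U,\qquad|b_s|\le6U.
$$

The function $\ell=\log u\le0$ solves

$$
c\ell_s+\Delta\ell+|\nabla\ell|^2+b\cdot\nabla\ell=0. \tag{6}
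$$

Set $B=b+2\nabla\ell$ and $\mathcal A=\Delta+B\cdot\nabla$. Equation (6) and its derivative in $s$ become

$$
c\ell_s+\mathcal A\ell=|\nabla\ell|^2,\qquad(c\ell_s)_s+\mathcal A\ell_s=-b_s\cdot\nabla\ell. \tag{7}
$$

*The adjoint solution.* For $\delta>0$, let $\rho_0$ be the multiple of $\exp(-\sqrt{1+|x|^2/\delta^2})$ for which $\int c\rho_0=1$ at $s=0$. Let $\rho$ solve

$$
c\rho_s=\Delta\rho-\operatorname{div}(B\rho),\qquad\rho|_{s=0}=\rho_0.
$$

The equation for $\rho/\rho_0$ is uniformly parabolic, with $C_b^\infty$ coefficients and initial value 1. We take its bounded solution, which lies in $C_b^\infty$ and has a positive lower bound. This justifies all integrations by parts below. In particular, for smooth $\varphi$ that grows at most polynomially together with its derivatives,

$$
\frac d{ds}\int c\varphi\rho=\int\big((c\varphi)_s+\mathcal A\varphi\big)\rho. \tag{8}
$$

Put

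$$
k_\delta=\int c\,(1-\ell+|x|^2)\rho\,\Big|_{s=0},\qquad D=d+U^2+k_\delta.
$$

As $\delta\to0$, $k_\delta$ tends to the value of $k$ at $x=0$, $t=1$.

*Mass, energy and moment.* Taking $\varphi=1$ in (8) gives $C^{-1}\le\int\rho\le C$. Taking $\varphi=-\ell$ and using (7) gives

$$
\frac d{ds}\int c(-\ell)\rho\le2\int c(-\ell)\rho-\int|\nabla\ell|^2\rho.
$$

Multiply by $e^{-2s}$ and integrate. Since $-\ell\ge0$,

$$
\int_0^1\!\!\int|\nabla\ell|^2\rho\le Ck_\delta,\qquad\text{and hence}\qquad\int_0^1\!\!\int|B|^2\rho\le CD. \tag{9}
$$

Next take $\varphi=|x|^2$, for which $\mathcal A\varphi\le2d+|B|^2+|x|^2$. Gronwall's inequality gives $\int|x|^2\rho\le CD$ for all $s\in[0,1]$.

*Entropy.* Let $I(s)=\int|\nabla\rho|^2/\rho$ and $S(s)=\int c\rho\log\rho$. Apply the inequality $-w\log w\le\alpha w+e^{-\alpha}$ with $w=\rho$ and $\alpha=\pi|x|^2$. It gives $\int\rho(\log\rho)_-\le CD$, so $S\ge-CD$. Combining this with (5) for $\rho/\!\int\rho$, we obtain

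$$
\int\rho|\log\rho|\le\tau I+\frac{CD}\tau\qquad(0<\tau\le1). \tag{10}
$$

The equation for $\rho$ gives

$$
S'=\int c_s\rho\log\rho-I+\int B\cdot\nabla\rho\le4\int\rho|\log\rho|-\frac I2+\frac12\int|B|^2\rho.
$$

Using (10) with $\tau=s/32$,

$$
\begin{aligned}
(s^2S)'&\le8s\int\rho|\log\rho|-\frac{s^2}2I+\frac12\int|B|^2\rho\\
&\le-\frac{s^2}4I+CD+\frac12\int|B|^2\rho.
\end{aligned}
$$

Integrate over $[0,1]$, and use (9) and $S(1)\ge-CD$. The result is

$$
\int_{1/2}^1I\,ds\le CD. \tag{11}
$$

*The time derivative.* Let $G(s)=\int c\ell_s\rho$. By (7), (8) and (9),

$$
\int_0^1|G'|\,ds\le6U\int_0^1\!\!\int|\nabla\ell|\rho\le CU\sqrt{k_\delta}.
$$

On the other hand, (6) gives

$$
G=\int\nabla\ell\cdot(\nabla\rho-\rho\nabla\ell-\rho b).
$$

By Cauchy–Schwarz, (9) and (11), we have $\int_{1/2}^1|G|\,ds\le C\sqrt{k_\delta D}$. Together, these bounds give $|G(0)|\le C\sqrt{k_\delta D}$. As $\delta\to0$, $G(0)$ tends to $-\partial_t\log u$ at $x=0$, $t=1$. ∎

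### A.2 Estimate of the gradient

Return to the time variable $t$. Write $\ell=\log u$, $k=1-\ell$ and $J=|\nabla\ell|^2$. Since $1\le M,V\le d$,

$$
M\le\Gamma^2,\qquad V\le\Gamma^2,\qquad M\sqrt d\le\Gamma^3,\qquad\Gamma\le2\sqrt d.
$$

Let $\theta=1/(2M)$ and $t\in[1-\theta,1]$. The function $(x,t')\mapsto u(\sqrt\theta x,\,t-\theta+\theta t')$ satisfies the hypotheses of Lemma 1 with $U=V/\sqrt M$. Hence on $[1-\theta,1]$,

$$
|\ell_t|\le CM\sqrt{k(d+V^2/M+k)}\le C_1\Gamma^3\Big(\sqrt k+\frac k{\sqrt d}\Big) \tag{12}
$$

with an absolute constant $C_1$.

The equation for $\ell$ is

$$
c\ell_t=\Delta\ell+J+b\cdot\nabla\ell. \tag{13}
$$

Let $\mathcal P=c\partial_t-\Delta-(b+2\nabla\ell)\cdot\nabla$. Then

$$
\mathcal Pk=J,\qquad\mathcal P(\partial_i\ell)=-(\partial_ic)\ell_t+(\partial_ib)\cdot\nabla\ell.
$$

The assumptions give $|\nabla c|\le4$ and $\|\nabla b\|\le6V$. Therefore

$$
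\mathcal PJ\le-2|D^2\ell|^2+8|\ell_t|\sqrt J+12\Gamma^2J. \tag{14}
$$

We claim that for a large absolute constant $K$,

$$
\mathcal PJ\le13\Gamma^2J\qquad\text{wherever }J\ge K^2\Gamma^2k. \tag{15}
$$

Consider such a point. If $k\le d$, then (12) gives $|\ell_t|\le2C_1\Gamma^2\sqrt J/K$, and (15) follows from (14).

If $k>d$, then

$$
\sqrt J\ge K\Gamma\sqrt d\ge KV,\qquad|\ell_t|\le\frac{2C_1\Gamma J}{K^2\sqrt d}\le\frac{4C_1J}{K^2}.
$$

For large $K$, both $c|\ell_t|$ and $|b\cdot\nabla\ell|$ are at most $J/4$. Thus $\Delta\ell\le-J/2$ by (13), and

$$
2|D^2\ell|^2\ge\frac{2(\Delta\ell)^2}d\ge\frac{J^2}{2d}.
$$

Moreover,

$$
8|\ell_t|\sqrt J\le\frac{16C_1\Gamma J^{3/2}}{K^2\sqrt d}\le\frac{16C_1J^2}{K^3d}\le\frac{J^2}{2d}.
$$

So the first two terms of (14) have a nonpositive sum, and (15) holds again.

Now put $F=\zeta J-K^2\Gamma^2k$, where $\zeta=(t-1+\theta)/\theta$. This function is bounded, and it is negative at $t=1-\theta$. Wherever $F>0$, (15) gives

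$$
\mathcal PF\le(4M+13\Gamma^2-K^2\Gamma^2)J\le0.
$$

The coefficients of $\mathcal P$ are bounded and $c\ge\frac12$, so the maximum principle gives $F\le0$. At $t=1$ this reads

$$
|\nabla u|\le K\Gamma\,u\sqrt{1+\log(1/u)}.
$$

The same estimate holds for $1-u$. The Gaussian tail asymptotics give $\Phi'(\Phi^{-1}(w))\ge C^{-1}w\sqrt{1+\log(1/w)}$ for $0<w\le\frac12$. Hence $|\nabla\Phi^{-1}(u(\cdot,1))|\le C\Gamma$, which proves (2). ∎

## B Proof of Theorem 2

We construct a hypersurface that repels the process $X$, and classify points by the side on which they lie. The same construction supplies the examples for Theorem 3.

### B.1 Two probabilistic estimates

**Lemma 2.** *Let $v=0$ and $\sigma=aI$ with $\frac12\le a\le2$. Write $x=(y,z)$ with $y\in\mathbb R^m$ and $m\ge8$. The time $\mathcal O$ that $X$ spends in $\{|y|\le r\}$ satisfies*

$$
\mathbb E\,\mathcal O\le8r^2/m,\qquad\mathbb P(\mathcal O>16r^2/m)\le8/m.
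$$

*Proof.* Put $q=|y|^2/r^2$, $g=-(1+q)^{-1}$ and $h=r^{-2}(1+q)^{-2}$. Then

$$
\Delta g=\Big(2m-\frac{8q}{1+q}\Big)h\ge mh,\qquad|\nabla g|^2\le4h.
$$

Let $H=\int_0^1ah\,ds$ along $X$. Itô's formula gives $1\ge mH+Z$, where $\mathbb EZ=0$ and $\mathbb EZ^2\le8\,\mathbb EH$. Hence $\mathbb EH\le1/m$, and $\mathbb P(H>2/m)\le\mathbb P(Z<-1)\le8/m$. Finally, $\mathcal O\le8r^2H$. ∎

**Lemma 3.** *Let $Y$ be a real Itô process on $[0,1]$, with deterministic $Y_0$, drift $\mu_s$ and quadratic variation $\gamma_s\,ds$. Let $A,L,N\ge1$. Let $\beta_s\in[0,N]$ and $e_s\ge0$ be bounded and progressively measurable. Suppose that whenever $|Y_s|\le L$,*

$$
\mu_s=\beta_sY_s,\qquad\gamma_s\le A\beta_s+e_s.
$$

*Then*

$$
\mathbb P(Y\text{ hits }0)\le e^{-Y_0^2/(3A)}+\mathbb P\Big(\int_0^1e_s\,ds>A\Big)+CANe^{-L^2/(12A)}.
$$

*Proof.* Stop when $Y$ hits 0, when $\int_0^se$ first exceeds $A$, or at time 1, whichever comes first. Until then,

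$$
\omega_s=\Big(3A-2\int_0^se\Big)^{-1}\in\Big[\frac1{3A},\frac1A\Big],\qquad\omega_s'=2\omega_s^2e_s.
$$

Fix a smooth even cutoff $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. The function $F_s(y)=e^{-\omega_sy^2}\chi(y/L)$ satisfies

$$
y\,\partial_yF\le-2\omega y^2F,\qquad\partial_y^2F\le4\omega^2y^2F+Ce^{-L^2/(12A)}.
$$

The drift of $F_s(Y_s)$ is therefore at most

$$
Y^2F\big(-2\omega^2e_s-2\omega\beta_s+2\omega^2(A\beta_s+e_s)\big)+C(A\beta_s+e_s)e^{-L^2/(12A)}.
$$

The first term is nonpositive because $A\omega\le1$. The second has integral at most $CANe^{-L^2/(12A)}$ up to the stopping time. Since $F\ge0$ and $F_s(0)=1$, taking expectations at that time proves the claim. ∎

### B.2 Construction of the coefficients

We use the time $s=1-t$, and write $x=(y,z)\in\mathbb R^m\times\mathbb R^n$ with $n=d-m\ge d/2$. For $\lambda>0$, put

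$$
P(z)=1+\frac{\lambda|z|^2}{2n},\qquad\kappa=1-\frac{4(P-1)}{nP},\qquad\beta=\frac\lambda P.
$$

Then $|\nabla P|^2=2\lambda(P-1)/n$ and $\Delta(1/P)=-\lambda\kappa/P^2$.

Fix a smooth function $\phi$ supported in $[-\frac1{10},\frac1{10}]$, with $|\phi|\le\frac1{10}$ and $\phi(\eta)=\eta$ for $|\eta|\le\frac1{20}$. Given $Q(y,s)$ and $\psi(y)$, define

$$
\eta=1-\frac QP,\qquad a=\frac{1+\phi(\eta)}{\kappa(1-\phi(\eta))+\Delta\psi},\qquad f=\mathbf 1_{\{\eta|_{s=1}>0\}}.
$$

We use four choices of the data.

| Case | $\sigma$ | $v$ | $m$ | $\lambda$ | $Q$ | $N$ |
|---|---|---|---|---|---|---|
| I | $aI$ | $0$ | $\lfloor(dM^2)^{1/3}/2\rfloor$ | $\varepsilon M$ | $1+\lambda(s-\psi)$ | $d$ |
| II | $aI$ | $0$ | a large constant | $\varepsilon$ | $1+\lambda(s-\psi)$ | $d$ |
| III | $aI$ | $(V,0,\dots,0)$ | $1$ | $\varepsilon V$ | $\varepsilon y$ | $V$ |
| IV | $\operatorname{diag}(I_m,aI_n)$ | $0$ | $\lfloor d/2\rfloor$ | $\varepsilon d$ | $1+\lambda\lvert y\rvert^2/(2m)$ | $d$ |

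In Case I, $\psi$ is given by (3) with $r=1$. In Case II, it is given by (3) with $r=(m^3/d)^{1/4}$. In Cases III and IV, $\psi=0$. The dimension is assumed large throughout.

*Admissibility.* By (4), $\frac12\le a\le2$ for small $\varepsilon$. On $\{|\eta|\le\frac1{10}\}$ we have $0<Q\le2P$, so

$$
|\nabla\eta|^2\le\frac{|\nabla Q|^2}{P^2}+\frac{C\beta}d.
$$

The first term is at most $\beta/V$ in Case III and at most $C\beta/d$ in Case IV. In Cases I and II it is bounded using (4). Thus on this set,

$$
|\nabla\eta|^2\le\frac{C\beta}N+\frac{C\lambda^2r^2}{m^2}\mathbf 1_{\{|y|\le r\}}, \tag{16}
$$

where the last term is present only in Cases I and II.

In every case $\beta\le\lambda\le\varepsilon N$ and $|\nabla\kappa|\le C\sqrt\varepsilon$. In Case I we also have $M\le4m$. Hence (4) and (16) give $|\nabla a|\le C\sqrt\varepsilon$ in Cases I, III and IV. Furthermore, $|a_s|\le C\lambda$ in Cases I and II, and $a_s=0$ otherwise.

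These constants do not depend on $\varepsilon$, which we now fix small enough. Cases I and III then satisfy all five assumptions. With $M=V=1$, Case II satisfies all but [Spatial Regularity], and Case IV satisfies all but [Isotropy].

*Repulsion.* Let $\mathcal D=\partial_s+v\cdot\nabla+\sum\sigma_{ij}\partial_{ij}$. In all four cases, $\mathcal DQ=\lambda(1-a\Delta\psi)$. Hence on $\{|\eta|\le\frac1{20}\}$,

$$
\mathcal D\eta=\frac\lambda P\big(a\kappa(1-\eta)+a\Delta\psi-1\big)=\beta\eta.
$$

Apply Lemma 3 to $Y_s=\sqrt N\,\eta(X_s,s)$ with $L=\sqrt N/20$. The rate of quadratic variation is at most $4N|\nabla\eta|^2$. By (16), we may take $e_s=0$ in Cases III and IV. In Cases I and II we take

$$
e_s=Cd\lambda^2r^2m^{-2}\mathbf 1_{\{|y_s|\le r\}}.
$$

In these two cases $d\lambda^2r^4m^{-3}\le64$. Lemma 2 then shows that $\int_0^1e_s\,ds\le C$ outside an event of probability at most $8/m$.

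Thus there is an absolute constant $A$, independent of $m$, such that for $N\ge400$,

$$
\mathbb P(Y\text{ hits }0)\le e^{-Y_0^2/(3A)}+CNe^{-N/C}+\frac8m. \tag{17}
$$

Again, the last term is present only in Cases I and II.

### B.3 Choice of the inputs

Put $K=\sqrt{3A\log(2/(1-p))}$. Since $p\ge\frac34$, we have $K\le C\Phi^{-1}(p)$. We look for points $x_\pm$ with

$$
\eta(x_\pm,0)=\pm K/\sqrt N. \tag{18}
$$

For these starting points, the first term of (17) equals $(1-p)/2$. If the other terms sum to at most $(1-p)/2$, then $Y$ keeps its sign with probability at least $p$. This gives $\mathcal T_1f(x_+)\ge p$ and $\mathcal T_1f(x_-)\le1-p$.

Suppose first that $d^{1/6}M^{1/3}\ge V^{1/2}$, and use Case I. Both $N$ and $m$ tend to infinity with $d$, uniformly in $M$, so the other terms of (17) are small. At $z=0$ and $s=0$,

$$
\eta=\lambda\psi=\frac{\varepsilon^2M}m\Big(q-\frac12\Big)\qquad\text{for }q\in[\tfrac14,\tfrac34].
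$$

Thus (18) holds at $q=\frac12\pm h$, where

$$
h=\frac{Km}{\varepsilon^2M\sqrt d}\le\frac{CK}{d^{1/6}M^{1/3}}.
$$

For $d\ge d_0(p)$ we have $h\le\frac14$. Choosing both points on one ray gives $|x_+-x_-|\le Ch\le CK/\Gamma$.

Otherwise use Case III. Now $N=V\ge d^{1/3}$ tends to infinity with $d$. At $z=0$ we have $\eta=1-\varepsilon y$. Hence (18) holds at two points whose distance is $2K/(\varepsilon\sqrt V)\le CK/\Gamma$. ∎

## C Proof of Theorem 3

The first row of the table follows from Theorems 1 and 2, since $\Phi$ is Lipschitz.

### C.1 Upper bounds

As in Section A, we may assume that the data are smooth.

Suppose [Spatial Regularity] is removed. Lemma 1 still applies, with $U=1$. Since $uk\le1$, it gives $|u_t|\le C\sqrt d$ at $t=1$. Put $w=u(\cdot,1)$ and $G=\sup|\nabla w|$. The equation gives $|\Delta w|\le C\sqrt d+2G$. The heat semigroup satisfies

$$
w=e^{\tau\Delta}w-\int_0^\tau e^{s\Delta}\Delta w\,ds,\qquad|\nabla e^{s\Delta}g|\le s^{-1/2}\sup|g|.
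$$

Therefore $G\le\tau^{-1/2}+2\sqrt\tau\,(C\sqrt d+2G)$. The choice $\tau=d^{-1/2}/64$ gives $G\le Cd^{1/4}$.

Suppose instead that [Temporal Regularity] or [Isotropy] is removed. Here Bernstein's classical argument applies. With $\mathcal L=v\cdot\nabla+\sum\sigma_{ij}\partial_{ij}$,

$$
(\partial_t-\mathcal L)|\nabla u|^2\le-|D^2u|^2+2\sqrt d\,|\nabla u||D^2u|+2|\nabla u|^2\le3d|\nabla u|^2.
$$

Also $(\partial_t-\mathcal L)u^2\le-|\nabla u|^2$. Thus $t|\nabla u|^2+4du^2$ is a bounded subsolution, and $|\nabla u(\cdot,1)|\le2\sqrt d$.

### C.2 Lower bounds

Take $p=\frac34$ in Section B.3, so that $K$ is an absolute constant. When the last two terms of (17) sum to at most $\frac18$, any pair satisfying (18) gives

$$
\operatorname{Lip}(\mathcal T_1f)\ge\frac1{2|x_+-x_-|}.
$$

Without [Spatial Regularity], use Case II. At $z=0$, condition (18) becomes $q=\frac12\pm K\varepsilon^{-2}m^{-1/2}$. Fix $m\ge128$ so large that both values lie in $[\frac14,\frac34]$. The two points can then be chosen within distance $r\le Cd^{-1/4}$.

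Without [Temporal Regularity], use Case I with $M=d$. It has $v=0$ and gives $|x_+-x_-|\le Cd^{-1/2}$.

Without [Isotropy], use Case IV and choose $z$ with $P(z)=2$. Then $\eta=\frac12-\lambda|y|^2/(4m)$, where $\lambda/m$ lies between two positive absolute constants. So (18) holds at two points within distance $Cd^{-1/2}$. In this case $v=0$, and $\sigma$ is diagonal and independent of time. ∎
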